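# Online Low-Rank Subspace Clustering Reaches the Global Optimum at a Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Representation (LRR) clusters $n$ samples in $\mathbb R^p$ through a convex program with an $n\times n$ variable. Shen, Li and Xu proposed an online solver that stores a $p\times d$ basis, and stated that it converges to a stationary point. We give an online algorithm with the same $O(pd)$ memory that converges almost surely to the *global optimum* of the convex problem. Its excess expected loss is $\tilde O(n^{-1/2})$, with a constant independent of $p$. The samples need only be bounded and i.i.d., and the width must satisfy $d\ge\lfloor\varrho\rfloor$, where $\varrho$ is the squared Frobenius norm of the dual certificate. In particular, the width does not depend on the target accuracy. In the worst case this threshold is exact and the rate is optimal up to logarithms. The guarantee holds even when the factorized objective has spurious local minima.

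## 1 Introduction

LRR [2] explains a data matrix $Z=(z_1,\dots,z_n)\in\mathbb R^{p\times n}$ by low-rank combinations of its own columns and a sparse error. We study its penalized form
$$\min_{X,E}\ J_n(X,E)=\|X\|_*+\frac1n\Big(\frac{\lambda_1}{2}\|Z-ZX-E\|_F^2+\lambda_2\|E\|_1\Big).\tag{1.1}$$

Shen, Li and Xu [1] write $X=UV^\top$ with factors of width $d$, and learn the basis $D=ZU$ from a stream. Their algorithm, OLRSC, uses $O(pd)$ memory. Their Theorem 4.1 asserts convergence to a stationary point, without a rate, when the covariance is nonsingular and the surrogates are strongly convex. We ask whether this much memory is enough to solve the convex problem itself.

**Technical Challenges.** First, the factorized objective can have local minima that are not global, so escaping saddle points is not enough. Second, convex methods raise the rank of their iterates, and truncating the rank causes an error of the same order as the step. Third, the dictionary is the data set, so the gradient involves a covariance matrix that is too large to store.

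We make three contributions.

1. We introduce a rank-$d$ update in which truncation is an advance payment of the shrinkage that the nuclear norm requires anyway. One scalar records the balance.
2. We prove that the resulting algorithm reaches the global optimum at rate $\tilde O(n^{-1/2})$ whenever $d\ge\lfloor\varrho\rfloor$. It needs no warm start, strong convexity or nonsingular covariance.
3. We give matching worst-case lower bounds for the width and the rate, and an instance covered by the theorem that has a spurious local minimum.

Our guarantee concerns a new algorithm and keeps the nuclear norm in the limiting objective. Remark 2.1 explains why the statement of [1] cannot be kept literally.

### 1.1 Related Work

OLRSC follows the online matrix factorization scheme of [3], for which Lyu [4] obtained rates of convergence to stationarity. Feng, Xu and Yan [5] state convergence to the batch optimum for online robust PCA. Their expected loss is, up to scaling, the one discussed in Remark 2.1.

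Among convex solvers, the rank bound for conditional gradient methods [6] grows with the accuracy. The analysis of [7] assumes a bound on the ranks of the iterates. The sketching method of [8] stores one number per measurement, which is $pn$ numbers here. The closest results are those of Garber [9] and Garber and Kaplan [10]. They reach a convex optimum by stochastic steps with low-rank decompositions, but require a warm start and strict complementarity.

Several of our tools are borrowed. Subtracting the $(d+1)$-th eigenvalue is the Frequent Directions step [11]. Adding a multiple of the identity to a low-rank estimate appears in robust Frequent Directions [12] and, in related forms, in [10] and in reweighted least squares [13]. We also use multilevel debiasing [14, 15], the variational form of the nuclear norm [16], and the standard analysis of projected stochastic gradients [17]. The new step is to charge truncation to the regularizer and to show that the balance then vanishes (Propositions 4.3 and 4.4).

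## 2 Notations and Problem Setup

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $[m]=\{1,\dots,m\}$. The $i$-th largest eigenvalue of a symmetric $p\times p$ matrix $M$ is $\mu_i(M)$, with $\mu_{p+1}(M)=0$. Throughout, $1\le d\le p$ and $k=d+1$.

Samples are scaled so that $\|z\|\le1$. We put $\Sigma=\mathbb E[zz^\top]$ and $\sigma_i=\mu_i(\Sigma)$. The letters $C,C_0,C_1$ denote quantities bounded by a fixed polynomial in $\lambda_1$ and $d$. They do not depend on $p$, $n$, $\lambda_2$ or the distribution.

### 2.1 Optimal Coefficients and Noise

For $S\succeq0$, define
$$\ell(z,S)=\max_{\|y\|_\infty\le\lambda_2}\ z^\top y-\tfrac12y^\top(S+I/\lambda_1)y,\tag{2.1}$$
and let $y(z,S)$ be the maximizer. By convex duality, this is the sample loss of [1]:
$$\ell(z,DD^\top)=\min_{v,e}\ \tfrac{\lambda_1}2\|z-Dv-e\|^2+\tfrac12\|v\|^2+\lambda_2\|e\|_1.\tag{2.2}$$
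The minimizers are $v=D^\top y$ and $e=z-(DD^\top+I/\lambda_1)y$.

A pair $W,D\in\mathbb R^{p\times d}$ encodes a candidate for (1.1). Let $(v_i,e_i)$ solve (2.2) for $z_i$, and put
$$u_i=W^\top z_i,\qquad X_{ij}=u_i^\top v_j/n,\qquad E=(e_1,\dots,e_n).\tag{2.3}$$
Once $(W,D)$ has been learned, $(u_i,v_i,e_i)$ is computed from $z_i$ alone.

### 2.2 Expected Loss Function

In (2.3) we have $ZX=\Sigma_nWV^\top$, where $\Sigma_n=ZZ^\top/n$ and $V$ has rows $v_i^\top$. So $D$ should be close to $\Sigma W$, and the expected loss is
$$R(W)=\mathbb E\,\ell(z,\Sigma WW^\top\Sigma)+\tfrac12\mathbb E\|W^\top z\|^2 .$$
It equals $F(\Sigma^{1/2}WW^\top\Sigma^{1/2})$ for the convex function
$$F(T)=L(T)+\tfrac12\operatorname{Tr}T,\qquad L(T)=\mathbb E\,\ell(z,\Sigma^{1/2}T\Sigma^{1/2}).$$
Our benchmark is $F^*=\min_{T\succeq0}F(T)$, with **no rank constraint**.

**Remark 2.1.** For a given $n$, the factor $1/n$ in (1.1) only renames the parameters. In [1] it is omitted as $n\to\infty$. The penalty on $U$ then disappears, leaving $f(D)=\mathbb E\,\ell(z,DD^\top)$.

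Since $\nabla_D\ell=-yv^\top$, we have $\langle\nabla f(D),D\rangle=-\mathbb E\|v\|^2$. At a stationary point, therefore, $v=0$ on the support of $z$, and $f(D)=f(0)=\max f$. If the iterates converged to such a point, continuity would give $v_t\to0$. This contradicts Assumption 3 of [1], which requires $\frac1t\sum_{i\le t}v_iv_i^\top\succeq\beta_0I$. We therefore work with $R$, whose relation to (1.1) is part of Theorem 4.1.

### 2.3 The Certificate Rank

Define
$$G(T)=\Sigma^{1/2}\,\mathbb E[yy^\top]\,\Sigma^{1/2},\qquad y=y(z,\Sigma^{1/2}T\Sigma^{1/2}).$$
Appendix A shows that $\nabla L=-G/2$, and that all minimizers $T^*$ of $F$ share the same function $y^*(z)$ and the same $G^*=G(T^*)$. The optimality conditions are
$$0\preceq G^*\preceq I,\qquad (I-G^*)T^*=0.\tag{2.4}$$
We call $\varrho=\operatorname{Tr}G^*$ the *certificate rank*. For an empirical distribution, it is the squared Frobenius norm of the usual dual certificate $Z^\top Y/n$ of (1.1), where $Y$ has columns $y^*(z_i)$.

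**Proposition 2.2.** Every minimizer satisfies $\operatorname{rank}T^*\le\lfloor\varrho\rfloor$. For every integer $0\le r<p$,
$$\varrho\le r+\sigma_{r+1}\min\{\lambda_1^2,\ p\lambda_2^2\}.\tag{2.5}$$

Taking $r=0$ gives $\varrho\le\lambda_1^2$ for all distributions in all dimensions.

For subspace data the bound is much better. Suppose $z=x+e$, where $x$ lies in a union of subspaces whose span has dimension $r$. Suppose also that $e$ is independent of $x$ and has centered, uncorrelated entries of equal variance. Then $\sigma_{r+1}\le\|\mathbb E\,ee^\top\|\le1/p$, so
$$\varrho\le r+\min\{\lambda_1^2/p,\ \lambda_2^2\}.$$
Thus the width $d=r$ suffices whenever $\lambda_1<\sqrt p$ or $\lambda_2<1$, whatever the fraction of corrupted entries.

## 3 Algorithm

The state is a scalar $c\ge0$ and a matrix $T=BB^\top$, stored through $B\in\mathbb R^{p\times d}$. Every subroutine reads fresh samples from the stream. Put $q=\lceil\log_2n\rceil$.

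**Algorithm 1: Online LRR with prepaid shrinkage**

**Input:** $n\ge2$, $d$, $\lambda_1$, $\lambda_2$ and an integer $N_0\ge q$.
**Output:** $W,D\in\mathbb R^{p\times d}$.

1. Set $m=\lfloor n/(60q^2N_0)\rfloor$, $\eta=m^{-1/2}$, $T_1=0$ and $c_1=0$. Draw $\tau$ uniformly from $[m]$.
2. For $t=1,\dots,\tau-1$, compute the estimate $\hat G_t$ of $G(T_t+c_tI)$ in (3.3), and obtain $(T_{t+1},c_{t+1})$ from (3.1).
3. With $T_\tau=BB^\top$, compute $D_0=\mathrm{Root}_m(B)$ by (3.2).
4. Let $W$ be the mean of $yy^\top D_0$ over $m$ samples, where $y=y(z,D_0D_0^\top)$.
5. Let $D$ be the mean of $zz^\top W$ over $m$ samples.

If $m=0$, or if Step 2 asks for more than $n/2$ samples, return $W=D=0$.

### 3.1 Update $T$ and $c$

Given a symmetric matrix $\hat G$, set
$$\begin{aligned}M&=T+\eta\hat G,&\delta&=\max\{\mu_{d+1}(M),\ \eta-c,\ 0\},\\ T^+&=\operatorname{clip}(M-\delta I),\quad&c^+&=\min\{c+\delta-\eta,\ \lambda_1\}.\end{aligned}\tag{3.1}$$
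Here $\operatorname{clip}$ moves each eigenvalue to the nearest point of $[0,\lambda_1]$. Thus $\operatorname{rank}T^+\le d$ and $c^+\ge0$.

A proximal gradient step would subtract $\eta I$. If keeping the rank at $d$ requires more, the excess is credited to $c$, and later steps subtract less. It is essential that the next gradient is taken at $T+cI$.

### 3.2 Multiply by $\Sigma^{1/2}$

Let $b_j=4^{-j}\binom{2j}{j}$ and $B_0=B$. For $0\le j<N$, let $\hat\Sigma_j$ be the mean of $zz^\top$ over $\lceil N/(j+1)\rceil$ samples. Put
$$B_{j+1}=B_j-\hat\Sigma_jB_j,\qquad \mathrm{Root}_N(B)=\sum_{j<N}b_j(B_j-B_{j+1}).\tag{3.2}$$
The product $\hat\Sigma_jB_j$ is accumulated one sample at a time. At most $N(2+\ln N)$ samples are read.

### 3.3 Estimate $G(T+cI)$

Read one sample $z$ and keep it for the round. A call $Q_N$ proceeds as follows.

- Compute $\hat D=\mathrm{Root}_N(B)$.
- Let $\Pi$ be the projection onto $\{y:\|y\|_\infty\le\lambda_2,\ \|y\|\le\lambda_1\}$. Starting from $y_1=0$, use new samples $z_1',\dots,z_N'$ to iterate
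$$y_{i+1}=\Pi\Big(y_i+\frac{\lambda_1}{i}\big(z-\hat D\hat D^\top y_i-c\,z_i'z_i'^\top y_i-y_i/\lambda_1\big)\Big).$$
- Return $Q_N=\hat g\hat g^\top$ in factored form, where $\hat g=\mathrm{Root}_N(y_{N+1})$.

Let $J=\lfloor\log_2m\rfloor$, and draw a level $j\ge1$ with probability $2^{-j}$. Using separate calls with the same $z$, set
$$\hat G=Q_{N_0}+\mathbf 1\{j\le J\}\,2^j\big(Q_{2^jN_0}-Q_{2^{j-1}N_0}\big).\tag{3.3}$$
The last two calls are made only if $j\le J$. Since $\hat G$ has rank at most three, (3.1) takes $O(pd^2)$ operations. The whole algorithm stores $O(pd)$ numbers.

## 4 Main Results and Proof Sketch

### 4.1 Assumptions

1. The samples are i.i.d. and $\|z\|\le1$ almost surely.
2. The width satisfies $d\ge\lfloor\varrho\rfloor$. Equivalently, $\gamma:=\min\{1,\ d+1-\varrho\}>0$.

The second assumption replaces the premise of [1] that the solution has rank at most $d$.

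### 4.2 Main Theorem

**Theorem 4.1 (Convergence to the global optimum).** Suppose Assumptions 1 and 2 hold. In parts 1 and 2, let $N_0\ge\max\{q,C_0/\gamma^2\}$ and
$$\varepsilon_n=\frac q\gamma\sqrt{\frac{N_0}{n}} .$$

1. The output of Algorithm 1 satisfies $\mathbb E\,R(W)-F^*\le C\varepsilon_n$ and $\mathbb E\|D-\Sigma W\|_F\le C\varepsilon_n$.
2. The pair $(X,E)$ in (2.3) satisfies
$$\mathbb E\big[J_n(X,E)-\min J_n\big]\le C\big(\varepsilon_n+\sqrt{pq/n}\big).$$
3. Run Algorithm 1 with $N_0=q$ on consecutive segments of lengths $2,4,8,\dots$. Let $(W_t,D_t)$ be the latest output after $t$ samples. Almost surely,
$$R(W_t)-F^*=O(t^{-1/2}\log^3t),$$
and the distance from $D_tD_t^\top$ to $\{\Sigma^{1/2}T^*\Sigma^{1/2}:T^*\text{ minimizes }F\}$ tends to zero.

For the smallest admissible $N_0$, we have $\varepsilon_n\le C\gamma^{-2}n^{-1/2}\log^{3/2}n$. Part 3 needs no knowledge of $\gamma$.

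**Theorem 4.2 (Sharpness).**

1. For every real $\varrho_0\ge1$, there is an instance with $\varrho=\varrho_0$ in which $\inf R>F^*$ at every width $d<\lfloor\varrho_0\rfloor$.
2. Let $p=d=1$, $\lambda_1=4$ and $\lambda_2=2$, so that $\gamma=1$. Every estimator based on $n$ samples has $\mathbb E\,R(W)-F^*\ge1/(200\sqrt n)$ for some distribution satisfying Assumption 1.
3. There is an instance with $p=2$ and $d=\lfloor\varrho\rfloor=1$ in which $R$ has a local minimizer that is not global.

### 4.3 Proof Outline

The first step is a deterministic property of (3.1). It holds for every width and has no truncation error.

**Proposition 4.3 (Regret).** Let $\hat G_1,\dots,\hat G_m$ be arbitrary symmetric matrices, and put $\omega_t=\max\{1,\|\hat G_t\|_*\}$. Run (3.1) from $(0,0)$ with any $\eta>0$. For every $T^*\succeq0$ with $\operatorname{Tr}T^*\le\lambda_1$,
$$\sum_{t=1}^m\Big[\langle I-\hat G_t,T_t-T^*\rangle+c_t\big(k-\|\hat G_t\|_*\big)\Big]\le\frac{\lambda_1^2}{\eta}+3k\eta\sum_{t=1}^m\omega_t^2 .$$

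The summand corresponds to a linearization of the extended gap
$$\Delta(T,c)=L(T+cI)+\tfrac12\operatorname{Tr}T+\tfrac k2c-F^* .$$
Here the identity matrix is charged as if its trace were $k$ instead of $p$. The second step shows that, even at this price, using it never pays when $k>\varrho$.

**Proposition 4.4 (Exact penalty).** Let $T^*$ minimize $F$. For $T\succeq0$, $c\ge0$ and $G=G(T+cI)$, Assumption 2 gives
$$\gamma c\le2\Delta(T,c)\le\langle I-G,T-T^*\rangle+c(k-\operatorname{Tr}G),\tag{4.1}$$
$$F(T)-F^*\le(1+\lambda_1^2/\gamma)\,\Delta(T,c).\tag{4.2}$$

The third step controls the estimate (3.3).

**Proposition 4.5 (Gradient estimate).** Conditionally on the current state $(T,c)$, and with $G=G(T+cI)$,
$$\|\mathbb E\hat G-G\|_*\le Cm^{-1/2},\qquad \mathbb E\|\hat G\|_*\le\operatorname{Tr}G+C_1N_0^{-1/2},\qquad \mathbb E\|\hat G\|_*^2\le C.$$

The error $C_1N_0^{-1/2}$ is far larger than the target accuracy. However, it enters multiplied by $c_t$, so (4.1) absorbs it. This bounds $F(T_\tau)-F^*$. Finally, Steps 3–5 approximate one gradient step on $B$, which turns $T_\tau$ into the pair $(W,D)$. Full proofs are in Appendix B.

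## 5 Extension to Matrix Completion

Let the stream consist of i.i.d. triples $(z,a,\Omega)$. Here $a$ is a dictionary atom with $\|a\|\le1$, and $z$ is observed only on $\Omega\subseteq[p]$. The three components may be dependent. With $A=(a_1,\dots,a_n)$, the residual in (1.1) becomes the observed part of $Z-AX-E$.

Make the following changes:

- Put $\Sigma=\mathbb E[aa^\top]$ and $u_i=W^\top a_i$, and use atoms wherever $\Sigma$ is sampled.
- Set the unobserved entries of $z$ to zero.
- Add the constraints $y_j=0$ for $j\notin\Omega$ to (2.1) and to $\Pi$.

Theorem 4.1 then holds unchanged. Its proof uses only that the feasible set for $y$ is closed, convex and contains $0$, and that $\Sigma$ is the second moment of the atoms.

For robust PCA and ordinary matrix completion, $\Sigma=I$ is known. One can then take $\hat G_t=y_ty_t^\top$ with $y_t=y(z_t,T_t+c_tI)$, using one sample per step. Let $\omega=\max\{1,\lambda_1^2\}$ and $\eta=\lambda_1/(\omega\sqrt{3kn})$, and let $\tau$ be uniform on $[n]$. Propositions 4.3 and 4.4 give
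$$\mathbb E\,F(T_\tau)-F^*\le(1+\lambda_1^2/\gamma)\,\lambda_1\omega\sqrt{3(d+1)/n}.$$

## 6 Conclusion

Once $d\ge\lfloor\varrho\rfloor$, memory $O(pd)$ suffices to solve convex LRR from a stream to any accuracy, at a nearly minimax rate. The threshold is exact as a function of $\varrho$, but on a given instance the solution may have smaller rank. We prove nothing for $\operatorname{rank}T^*\le d<\lfloor\varrho\rfloor$, and leave open whether a polynomial guarantee holds in that range.

## A Proof Preliminaries

**Lemma A.1.** Let $\|z\|,\|z'\|\le1$, $y=y(z,S)$ and $y'=y(z',S')$. Then
$$\|y\|\le\lambda_1,\qquad 0\le\ell(z,S)\le\lambda_1/2,\qquad \|y-y'\|\le\lambda_1\|z-z'\|+\lambda_1^2\|S-S'\|.$$
If $z=z'$, then
$$\ell(z,S)\ge\ell(z,S')-\tfrac12y'^\top(S-S')y'+\tfrac1{2\lambda_1}\|y-y'\|^2.\tag{A.1}$$

*Proof.* Let $K=S+I/\lambda_1$. Optimality gives $(z-Ky)^\top(w-y)\le0$ for every feasible $w$. Taking $w=0$ yields $\|y\|^2/\lambda_1\le z^\top y$, so $\|y\|\le\lambda_1$. The objective in (2.1) vanishes at $0$ and is at most $\|y\|-\|y\|^2/(2\lambda_1)\le\lambda_1/2$.

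Adding the optimality inequalities for $y$ and $y'$ gives
$$(y-y')^\top K(y-y')\le(y-y')^\top\big(z-z'-(S-S')y'\big),$$
which implies the Lipschitz bound. Finally, the objective in (2.1) is $1/\lambda_1$-strongly concave. Comparing its values at $y$ and $y'$ gives (A.1). ∎

It follows that $L$ is convex with $\nabla L=-G/2$, that $\operatorname{Tr}G\le\lambda_1^2$, and that $\|G(T)-G(T')\|_*\le2\lambda_1^3\|T-T'\|$.

Since $F(T)\ge\frac12\operatorname{Tr}T$ and $F(0)\le\lambda_1/2$, minimizers exist and satisfy $\operatorname{Tr}T^*\le\lambda_1$. First-order optimality on the positive semidefinite cone is (2.4). Together with (A.1), it gives
$$F(T)-F^*\ge\tfrac1{2\lambda_1}\mathbb E\|y(z,\Sigma^{1/2}T\Sigma^{1/2})-y^*(z)\|^2 .$$
Hence $y^*$ and $G^*$ do not depend on the minimizer.

**Proof of Proposition 2.2.** By (2.4), $G^*$ has at least $\operatorname{rank}T^*$ eigenvalues equal to one. For (2.5), let $(w_i)$ be an orthonormal eigenbasis of $\Sigma$. Then $w_i^\top G^*w_i=\sigma_i\mathbb E(w_i^\top y^*)^2\le1$. The first $r$ terms sum to at most $r$, and the rest to at most $\sigma_{r+1}\mathbb E\|y^*\|^2$. Finally, $\|y^*\|^2\le\min\{\lambda_1^2,p\lambda_2^2\}$. ∎

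**Lemma A.2.** We have $\|\mathrm{Root}_N(B)\|_F\le2\|B\|_F$ and
$$\mathbb E\|\mathrm{Root}_N(B)-\Sigma^{1/2}B\|_F^2\le2\|B\|_F^2/N.$$

*Proof.* The $b_j$ decrease from $b_0=1$ and satisfy $b_j^2\le1/(j+1)$. Since $0\preceq\hat\Sigma_j\preceq I$,
$$\|B_{j+1}\|_F^2\le\|B_j\|_F^2-\langle B_j,\hat\Sigma_jB_j\rangle.$$
Hence $\|B_j\|_F\le\|B\|_F$ and $\sum_j\mathbb E\langle B_j,\Sigma B_j\rangle\le\|B\|_F^2$. Summation by parts writes $\mathrm{Root}_N(B)$ as $B$ minus a convex combination of $B_1,\dots,B_N$. This proves the first bound.

The mean of $\mathrm{Root}_N(B)$ is $\sum_{j<N}b_j\Sigma(I-\Sigma)^jB$. For $s\in[0,1]$, the binomial series gives $\sum_{j\ge0}b_js(1-s)^j=\sqrt s$, and the terms with $j\ge N$ sum to at most $b_N$. So the squared bias is at most $\|B\|_F^2/N$.

Let $\xi_i=(\Sigma-\hat\Sigma_i)B_i$. These are martingale differences with
$$\mathbb E\|\xi_i\|_F^2\le\frac{i+1}{N}\,\mathbb E\langle B_i,\Sigma B_i\rangle.$$
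Unrolling $B_{j+1}=(I-\Sigma)B_j+\xi_j$ shows that the deviation of $\mathrm{Root}_N(B)$ from its mean is $\sum_{i<N}H_i\xi_i$, where
$$H_i=-b_iI+\sum_{i<j<N}b_j\Sigma(I-\Sigma)^{j-1-i}.$$
We have $-b_iI\preceq H_i\preceq0$. The variance is therefore at most $\sum_ib_i^2\,\mathbb E\|\xi_i\|_F^2\le\|B\|_F^2/N$. ∎

## B Proof Details

### B.1 Proof of the regret bound (Proposition 4.3)

Use the potential
$$\Phi(T,c)=\tfrac12\|T-T^*\|_F^2+c\operatorname{Tr}(T-T^*)+\tfrac k2c^2 .$$
Consider one step. Write $a=\|\hat G\|_*$, $\omega=\max\{1,a\}$, $c'=c+\delta-\eta\ge0$, $s=\operatorname{Tr}(T-T^*)$ and $s^+=\operatorname{Tr}(T^+-T^*)$.

*Two trace estimates.* Since $\mu_{d+1}(T)=0$, Weyl's inequality gives $0\le\delta\le\eta\omega$. It also shows that each of the top $d$ eigenvalues of $T$ drops by at most $\eta\omega+\delta$. Hence
$$\delta(s-s^+)\le2d\eta^2\omega^2.\tag{B.1}$$

If $c'>0$, then $\delta>\eta-c$, so $\delta=\max\{\mu_{d+1}(M),0\}$. Thus either $\delta=0$, or $k$ positive eigenvalues of $M$ each lose at least $\delta$. In both cases $\operatorname{Tr}T^+\le\|M\|_*-k\delta\le\operatorname{Tr}T+\eta a-k\delta$. Therefore, whether or not $c'>0$,
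$$c'(s^+-s+k\delta)\le\eta c'a.\tag{B.2}$$

*Change of the potential.* The matrix $T^+$ is the Euclidean projection of $T+\eta\hat G-\delta I$ onto $\{0\preceq T\preceq\lambda_1I\}$. This convex set contains $T^*$, so
$$\begin{aligned}\tfrac12\|T^+-T^*\|_F^2-\tfrac12\|T-T^*\|_F^2&\le\langle\eta\hat G-\delta I,T^+-T^*\rangle-\tfrac12\|T^+-T\|_F^2\\&\le\eta\langle\hat G,T-T^*\rangle-\delta s^++\tfrac12\eta^2\omega^2 .\end{aligned}$$
For the other two terms of $\Phi$,
$$c's^+-cs=(\delta-\eta)s+c'(s^+-s),\qquad \tfrac k2(c'^2-c^2)\le kc'(\delta-\eta).$$
Adding these three relations and applying (B.1) and (B.2) gives
$$\Phi(T^+,c')-\Phi(T,c)\le\eta\langle\hat G-I,T-T^*\rangle+\eta c'(a-k)+(2d+\tfrac12)\eta^2\omega^2 .$$

Replacing $c'$ by $c$ on the right costs
$$\eta(\delta-\eta)(a-k)\le\eta(\delta a+\eta k)\le(k+1)\eta^2\omega^2.$$
Also, $\Phi(T^+,\cdot)$ is nondecreasing on $[\lambda_1,\infty)$, because $s^+\ge-\lambda_1$. So $\Phi(T^+,c^+)\le\Phi(T^+,c')$, and
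$$\Phi(T^+,c^+)-\Phi(T,c)\le-\eta\big[\langle I-\hat G,T-T^*\rangle+c(k-a)\big]+3k\eta^2\omega^2 .$$
Sum over the steps. The claim follows from $\Phi(0,0)\le\lambda_1^2/2$ and $\Phi(T,c)\ge-c\lambda_1+kc^2/2\ge-\lambda_1^2/2$. ∎

### B.2 Proof of the exact penalty (Proposition 4.4)

Convexity of $L$ gives
$$-\tfrac12\langle G^*,T+cI-T^*\rangle\le L(T+cI)-L(T^*)\le-\tfrac12\langle G,T+cI-T^*\rangle .$$
Add $\frac12\operatorname{Tr}(T-T^*)+\frac k2c$ throughout. The right inequality becomes the upper bound in (4.1). By (2.4), the left one becomes
$$2\Delta(T,c)\ge\langle I-G^*,T\rangle+c(k-\varrho)\ge\gamma c.$$
Since $\operatorname{Tr}G(T)\le\lambda_1^2$, convexity also gives $L(T)\le L(T+cI)+c\lambda_1^2/2$. Thus $F(T)-F^*\le\Delta(T,c)+c\lambda_1^2/2$, and (4.2) follows. ∎

### B.3 Proof of the gradient estimate (Proposition 4.5)

Condition also on the retained sample $z$. Let $y=y(z,\Sigma^{1/2}(T+cI)\Sigma^{1/2})$ and $g=\Sigma^{1/2}y$. Recall that $\|B\|_F^2\le d\lambda_1$ and $c\le\lambda_1$.

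Within a call $Q_N$, put $\tilde y=y(z,\hat D\hat D^\top+c\Sigma)$. Lemmas A.1 and A.2 give $\mathbb E\|\tilde y-y\|^2\le C/N$.

Given $\hat D$, the iteration for $y_i$ is projected stochastic gradient ascent on a $1/\lambda_1$-strongly concave function. Its maximizer on the projection set is $\tilde y$, and the stochastic gradients are bounded by $C$. Hence $\alpha_i=\mathbb E\|y_i-\tilde y\|^2$ satisfies
$$\alpha_{i+1}\le(1-2/i)\alpha_i+C/i^2 .$$
Induction gives $\alpha_{i+1}\le C/i$. Applying Lemma A.2 again yields $\|\hat g\|\le2\lambda_1$ and $\mathbb E\|\hat g-g\|^2\le C/N$. Therefore
$$\mathbb E\|Q_N-gg^\top\|_*^2\le C/N.\tag{B.3}$$

Averaging (3.3) over the level telescopes to $\mathbb E\hat G=\mathbb EQ_{2^JN_0}$, and $2^J>m/2$. By (B.3) and the triangle inequality,
$$\begin{aligned}\|\mathbb E\hat G-gg^\top\|_*&\le Cm^{-1/2},\\ \mathbb E\|\hat G\|_*&\le\|g\|^2+C\sum_{j=0}^J(2^jN_0)^{-1/2},\\ \mathbb E\|\hat G\|_*^2&\le C+\sum_{j=1}^J2^{j}\,\frac{C}{2^jN_0}.\end{aligned}$$
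Now use $J\le q\le N_0$ and average over $z$, noting that $\mathbb E[gg^\top]=G$. ∎

### B.4 Proof of convergence of $R(W)$ (Theorem 4.1, parts 1 and 3)

If $m=0$, then $\varepsilon_n\ge60^{-1/2}$ and parts 1 and 2 are trivial. Assume $m\ge1$.

*Sample budget.* A call $Q_N$ reads at most $N(5+2\ln N)\le3qN$ samples. A round at level $j\le J$ therefore reads at most $7qN_02^j\le n/(8q)$ samples, and any other round at most $7qN_0$. The costs of the rounds are independent, and their expected total over $m$ rounds is at most $7q^2N_0m\le n/8$.

Apply $e^x\le1+2x$ on $[0,1]$ to the costs divided by $n/(8q)$. By Markov's inequality, the total exceeds $n/2$ with probability at most $e^{2q-4q}\le n^{-2}$. Steps 3–5 read at most $3qm\le n/2$ samples.

All outputs and losses are bounded by $C$. We may thus analyze the algorithm on an unlimited stream, at a cost of $Cn^{-2}$ in each expectation.

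*Accuracy of $T_\tau$.* Let $\bar\Delta=\mathbb E\,\Delta(T_\tau,c_\tau)$. Take expectations in Proposition 4.3. Using Proposition 4.5, the bound $\|T_t-T^*\|\le\lambda_1$ and both sides of (4.1), we get
$$2\bar\Delta\le Cm^{-1/2}+C_1N_0^{-1/2}\,\mathbb Ec_\tau\le Cm^{-1/2}+\frac{2C_1}{\gamma\sqrt{N_0}}\,\bar\Delta .$$
With $C_0=4C_1^2$, the last term is at most $\bar\Delta$. So $\bar\Delta\le Cm^{-1/2}$, and (4.2) gives
$$\mathbb E\,F(T_\tau)-F^*\le C\gamma^{-1}m^{-1/2}\le C\varepsilon_n.\tag{B.4}$$

*From $T_\tau$ to $W$.* Let $\phi(B)=F(BB^\top)$. Its gradient $(I-G(BB^\top))B$ is $C$-Lipschitz on a ball of radius $C$ containing all the points used below. Since $\phi\ge F^*$, a gradient step of size $1/C$ shows that
$$\|\nabla\phi(B)\|_F^2\le C\big(\phi(B)-F^*\big).$$
Define $\bar W=\mathbb E_z[yy^\top]\Sigma^{1/2}B$, with $y=y(z,\Sigma^{1/2}BB^\top\Sigma^{1/2})$. Then $\Sigma^{1/2}\bar W=B-\nabla\phi(B)$, so
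$$R(\bar W)-F^*\le\phi(B)-F^*+C\|\nabla\phi(B)\|_F^2\le C\big(F(T_\tau)-F^*\big).$$

By Lemma A.1, the map $D_0\mapsto yy^\top D_0$ in Step 4 is bounded and Lipschitz, with constants $C$. Lemma A.2 and the variance of a sample mean give
$$\mathbb E\|W-\bar W\|_F\le Cm^{-1/2},\qquad\mathbb E\|D-\Sigma W\|_F\le Cm^{-1/2}.$$
Since $R$ is $C$-Lipschitz on the relevant ball, (B.4) proves part 1.

*Almost sure convergence.* On the segment of length $2^j$ we have $N_0=j$, which is admissible for large $j$. By part 1, the nonnegative variable $R(W)-F^*+\|D-\Sigma W\|_F$ has mean $O(j^{3/2}2^{-j/2})$. It exceeds $j^32^{-j/2}$ with probability $O(j^{-3/2})$. The Borel–Cantelli lemma gives the stated rate, and also $D_t-\Sigma W_t\to0$.

The matrices $\Sigma^{1/2}W_tW_t^\top\Sigma^{1/2}$ are bounded, and all their limit points minimize $F$. This proves part 3. ∎

### B.5 Proof of batch optimality (Theorem 4.1, part 2)

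*Upper bound.* In (2.3), $\|X\|_*\le\frac1{2n}\sum_i(\|u_i\|^2+\|v_i\|^2)$ and $ZX=\Sigma_nWV^\top$. The quantities $W$, $D$, $v_i$ and $z_i-Dv_i-e_i$ are bounded by $C$. Hence
$$\begin{aligned}J_n(X,E)&\le\tfrac12\langle W,\Sigma_nW\rangle+\frac1n\sum_i\ell(z_i,DD^\top)+C\|\Sigma_nW-D\|_F\\&\le R(W)+C\|\Sigma_n-\Sigma\|_F+C\|D-\Sigma W\|_F+\zeta,\end{aligned}$$
where
$$\zeta=\sup_{\|D'\|_F\le C}\Big|\frac1n\sum_i\ell(z_i,D'D'^\top)-\mathbb E\,\ell(z,D'D'^\top)\Big|.$$
This ball has a $(C/n)$-net of size at most $(3n)^{pd}$, and $\ell$ is bounded and Lipschitz on it. Hoeffding's inequality gives $\mathbb E\zeta\le C\sqrt{pq/n}$. Also $\mathbb E\|\Sigma_n-\Sigma\|_F\le n^{-1/2}$. By part 1,
$$\mathbb EJ_n(X,E)\le F^*+C\big(\varepsilon_n+\sqrt{pq/n}\big).$$

*Lower bound.* Let $Y$ have columns $y_i=y^*(z_i)$, and let $(\hat X,\hat E)$ minimize $J_n$. Then $\|\hat X\|_*\le J_n(0,0)\le\lambda_1/2$. The inequalities $\frac{\lambda_1}2\|x\|^2\ge y_i^\top x-\frac1{2\lambda_1}\|y_i\|^2$ and $\lambda_2\|e\|_1\ge y_i^\top e$ give
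$$\min J_n\ge\frac1n\sum_i\Big(z_i^\top y_i-\frac{\|y_i\|^2}{2\lambda_1}\Big)-\frac{\lambda_1}2\big(\|Z^\top Y/n\|-1\big)_+ .$$
The first term has mean $F^*$, since $\langle I-G^*,T^*\rangle=0$.

Put $\Gamma=\mathbb E[y^*y^{*\top}]$ and $\Gamma_n=YY^\top/n$. Replacing $\Sigma_n$ and then $\Gamma_n$ by its mean yields
$$\|Z^\top Y/n\|^2=\|\Sigma_n^{1/2}\Gamma_n^{1/2}\|^2\le\|G^*\|+\lambda_1^2\|\Sigma_n-\Sigma\|_F+\|\Gamma_n-\Gamma\|_F .$$
Here $\|G^*\|\le1$, and each of the other two terms has mean at most $\lambda_1^2/\sqrt n$. So $\mathbb E\min J_n\ge F^*-C/\sqrt n$. ∎

### B.6 Proof of sharpness (Theorem 4.2)

Write $S=\Sigma^{1/2}T\Sigma^{1/2}$ and $K=S+I/\lambda_1$. In all three examples, $\Sigma$ is invertible.

*Width.* Let $r=\lfloor\varrho_0\rfloor$ and $\lambda_1=\lambda_2=2(r+1)$. Take $\sigma_1=\dots=\sigma_r=2/\lambda_1$. If $\varrho_0>r$, add one coordinate with $\sigma_{r+1}=\sqrt{\varrho_0-r}/\lambda_1$. Let the coordinates of $z$ be $\pm\sqrt{\sigma_i}$, with independent uniform signs.

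The box constraint is inactive, so $y=K^{-1}z$. If $S$ is the positive part of $\Sigma-I/\lambda_1$, then $G$ has eigenvalues $\min\{1,\lambda_1\sigma_i\}^2$ and (2.4) holds. Thus $\varrho=\varrho_0$.

Since $y^*$ determines $K$, this minimizer of rank $r$ is unique. The function $F$ is coercive and the matrices of rank below $r$ form a closed set. So their losses are bounded away from $F^*$.

*Rate.* Let $z$ be Bernoulli with mean $\pi=\frac12\pm\epsilon$, where $\epsilon=1/(10\sqrt n)$. For $S\le1/4$ we have $\ell(1,S)=\frac32-2S$. The loss $R$ is convex in $W^2$, and
$$R(W)=\tfrac32\pi+\tfrac\pi2(1-4\pi^2)W^2\qquad\text{for }W^2\le\tfrac23 .$$
The two slopes have opposite signs and absolute value at least $0.72\epsilon$. Placing $W^2$ on the wrong side of $1/3$ therefore costs at least $0.24\epsilon$.

The two laws of the sample have Kullback–Leibler divergence at most $4n\epsilon^2/0.24=1/6$. By Pinsker's inequality, their total variation distance is below $0.3$. So under one of them the estimator is on the wrong side with probability at least $0.35$. The bound follows.

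*Spurious local minimum.* Take $\lambda_1=30$ and $\lambda_2=8/5$. Let $z$ be uniform on $z_1=(24,7)/25$ and $z_2=(-7,24)/25$, so that $\Sigma=I/2$. Put
$$y_1=\tfrac15(8,6),\qquad y_2=\tfrac15(-6,8),\qquad S_t=\tfrac15I+\tfrac t5\begin{pmatrix}4&3\\3&-4\end{pmatrix}.$$
Then $S_t\succeq0$ exactly when $|t|\le1/5$. For these $t$ and $K_t=S_t+I/30$,
$$z_1-K_ty_1=(\tfrac{44}{75}-2t,\ 0),\qquad z_2-K_ty_2=(0,\ \tfrac{44}{75}+2t).\tag{B.5}$$
The nonzero entries are positive, so $y_i=y(z_i,S_t)$. Thus $G=I$, and every such $S_t$ is optimal.

Conversely, every optimal $S$ has these same $y_i$. It must then satisfy the two linear equations given by the zeros in (B.5), so it lies on this segment. Only the two endpoints have rank one, and their ranges are orthogonal. Hence $R$ at width one has two orthogonal, isolated global minimizers.

Now multiply the first coordinate of $z$ by $1-\epsilon$, for a small $\epsilon>0$. By locally uniform convergence, $R$ still has a local minimizer near each of these two points. The optimal matrices $S$ stay near the segment, so they are nonzero and $\varrho\ge1$. The positive entries in (B.5) stay positive, so $y_1^*=(\lambda_2,\alpha)$ and $y_2^*=(\beta,\lambda_2)$ for some $\alpha,\beta$.

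Suppose $\varrho=2$. Then $G^*=I$, so $\mathbb E[y^*y^{*\top}]=\Sigma^{-1}$, which is diagonal with unequal entries. A zero off-diagonal entry forces $\alpha=-\beta$, and this makes the diagonal entries equal, a contradiction.

Therefore $\lfloor\varrho\rfloor=1$, and by (2.4) all optimal matrices have the same one-dimensional range. The two local minimizers are nearly orthogonal, so at least one of them is not global. ∎
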